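# CONVEX VECTOR FUNCTIONS AND MONOTONE SELECTIONS ON NONCONVEX OPEN SETS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. By a theorem of Luc, Tan and Tinh, an upper semicontinuous vector function on an open convex set is convex exactly when its local subdifferential has a monotone selection. We ask on which open sets $U\subseteq R^n$, $n\ge 2$, this remains true. Here the ordering cone is closed, pointed and nontrivial, and a function on $U$ is called convex if it has a convex extension to $\mathrm{co}\,U$. If the boundary of $U$ has measure zero, the theorem holds on $U$ if and only if $U$ is connected and has convex closure. In the plane we settle the question for all open sets. Exactly one more condition is needed: apart from a single null set, each component of $(\mathrm{co}\,U\setminus U)\cup\{\infty\}$ contains at most one point. For $n\ge3$ and boundaries of positive measure we give a sufficient condition, and an exact criterion for complements of products of compact subsets of the line.

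*Mathematics Subject Classification.* 26B25, 47H05, 49J52.

*Key words and phrases.* Convex vector function, local subdifferential, monotone selection, convex extension, removable set.

## 1. INTRODUCTION

Monotonicity of a derivative is the usual test for convexity. For functions with values in a space ordered by a closed pointed convex cone, Luc, Tan and Tinh [1, Theorem 5.6] gave it the following form: on an open convex subset of $R^n$, an upper semicontinuous function is convex exactly when its local subdifferential has a monotone selection. Later characterizations such as those of [2] use other generalized derivatives and keep the domain convex. On a convex domain, however, the mere existence of local subgradients already makes such a function convex (see Lemma 2.2). Monotonicity becomes a real constraint when the domain has holes or slits, because it then compares points that cannot be joined by a segment. Our purpose is to find the open sets on which the theorem of [1] holds.

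The closest earlier work concerns scalar functions that are locally convex outside a closed set, with no monotonicity assumed. Tabor and Tabor [3] showed that such a function has a convex extension if the set is avoided by a dense family of segments. Pokorný and Rmoutil [4] refined this, and Yan [5] constructed locally convex nonconvex functions on many nonconvex domains. Hruška, Pokorný and Rmoutil [6] recently found a compact totally disconnected planar set of finite length that is not removable even for continuous functions. They also proved that a product of nonempty closed subsets of the line is removable for continuous functions exactly when it is null *and* two of its factors are nowhere dense. Monotone maps with finitely many values have been studied on nonconvex domains in mechanism design [7, 8], and convexity of the closure already appears as the key condition in [7].

We prove that, among open sets in $R^n$ with null boundary, the theorem of [1] holds exactly on the connected sets with convex closure (Corollary 4.5). The main result, Theorem 5.1, describes all open subsets of the plane on which it holds, with no assumption on the boundary. For example, it holds outside every compact totally disconnected set, and it holds outside a planar arc exactly when the arc has zero area. For $n\ge2$ it holds outside a product of $n$ nonempty compact subsets of the line exactly when the product is null *or* two factors are nowhere dense (Corollary 4.6). For general open sets with boundary of positive measure in dimension $n\ge3$, we obtain necessary conditions and a sufficient condition but not a characterization.

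Section 2 fixes the terminology and reduces the problem to scalar functions. Section 3 gives the necessary conditions. Section 4 introduces thin sets and proves the sufficient condition. Section 5 shows that this condition is also necessary in the plane.

## 2. PRELIMINARIES

Throughout, $n\ge2$ and $C\ne\{0\}$ is a closed pointed convex cone in $R^m$. We write $u\succeq v$ if $u-v\in C$. The cone $C'$ of linear functionals nonnegative on $C$ spans $L(R^m,R)$, and $u\in C$ if and only if $\xi(u)\ge0$ for all $\xi\in C'$. A function $G$ on a convex set is convex if
$$\lambda G(x)+(1-\lambda)G(y)\succeq G(\lambda x+(1-\lambda)y),\qquad 0\le\lambda\le1 .$$
Equivalently, $\xi\circ G$ is convex for every $\xi\in C'$. Lebesgue measure is denoted by $|\cdot|$.

Let $U\subseteq R^n$ be nonempty and open, and put
$$D=\mathrm{co}\,U,\qquad E=D\setminus U .$$
Then $D$ is open and $E$ is closed in $D$. The set $\mathrm{cl}\,U$ is convex if and only if $U$ is dense in $D$.

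We use the following notions from [1]. The local subdifferential $\partial_Lf(x)$ of $f:U\to R^m$ consists of the $A\in L(R^n,R^m)$ such that $f(y)-f(x)\succeq A(y-x)$ for all $y$ near $x$. A selection $\rho$ of $\partial_Lf$ is monotone if
$$(\rho(x)-\rho(y))(x-y)\succeq0\qquad\text{for all }x,y\in U.$$
The function $f$ is upper semicontinuous if, for every $x\in U$ and every neighborhood $W$ of $f(x)$, one has $f(y)\in W-C$ for all $y$ near $x$. In the scalar case $m=1$, $C=R_+$, we identify $\rho(x)$ with a vector of $R^n$.

We call $f$ *convex on $U$* if it is the restriction of a convex function $G:D\to R^m$. By [1, Theorem 5.2], the subdifferential of such a $G$ is monotone and has nonempty values. Hence $\partial_Lf$ has a monotone selection.

We call $U$ *admissible* if, conversely, every upper semicontinuous $f:U\to R^m$ for which $\partial_Lf$ has a monotone selection is convex on $U$. In these terms, Theorem 5.6 of [1] says that open convex sets are admissible.

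**Lemma 2.1.** *If $U$ is admissible for $(R^m,C)$, then it is admissible in the scalar case. The converse holds if $U$ is dense in $D$.*

*Proof.* Let $f$ be scalar and upper semicontinuous, with a monotone selection $\rho$. Since $f$ has local subgradients, it is also lower semicontinuous. Take $c\in C\setminus\{0\}$ and $\xi\in C'$ with $\xi(c)=1$. The function $fc$ is continuous, and the maps $v\mapsto\langle\rho(x),v\rangle c$ form a monotone selection of $\partial_L(fc)$. If $G$ is a convex extension of $fc$, then $\xi\circ G$ is a convex extension of $f$.

Conversely, let $f:U\to R^m$ be upper semicontinuous, with a monotone selection $\rho$. For $\xi\in C'$, the function $\xi\circ f$ is upper semicontinuous and has the monotone selection $\xi\circ\rho$. So it has a convex, and therefore continuous, extension $G_\xi$ to $D$. Choose a basis $\xi_1,\dots,\xi_m$ of $L(R^m,R)$ in $C'$ and define $G$ by $\xi_i\circ G=G_{\xi_i}$. Then $G$ is continuous and equals $f$ on $U$. By density, $\xi\circ G=G_\xi$ for every $\xi\in C'$. Hence $G$ is convex. □

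All our counterexamples are scalar, and $U$ is dense in $D$ in all our positive results. It therefore suffices to treat scalar functions, and we do so from now on. The next lemma is classical.

**Lemma 2.2.** *Let $f:U\to R$ be upper semicontinuous and let $\rho$ be any selection of $\partial_Lf$. Then $f$ is convex on every convex subset of $U$. In particular $f$ is locally Lipschitz, $\nabla f=\rho$ almost everywhere in $U$, and*
$$f(b)-f(a)=\int_0^1\langle\rho(a+t(b-a)),b-a\rangle\,dt\qquad\text{whenever }[a,b]\subseteq U. \tag{1}$$

*Proof.* Let $[a,b]\subseteq U$ and $u(t)=f(a+t(b-a))-(1-t)f(a)-tf(b)$. Suppose that the maximum of $u$ on $[0,1]$ is positive, and let $t_0\in(0,1)$ be the largest point where it is attained. Near $t_0$ the function $u$ has an affine minorant that equals $u$ at $t_0$. Its slope is zero because $t_0$ is a maximum point. So $u$ is constant near $t_0$, contrary to the choice of $t_0$. The other assertions are standard properties of convex functions. □

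*Remark 2.3.* One could instead call $f$ convex on $U$ if the convexity inequality holds whenever its three points lie in $U$. This weaker notion gives the same results. Indeed, suppose that a scalar $f$ has this property and that $\rho$ is a selection of $\partial_Lf$. Using points of $[x,y]$ near $x$, we get $f(y)\ge f(x)+\langle\rho(x),y-x\rangle$ for all $x,y\in U$. The supremum of these affine functions of $y$ is convex and equals $f$ on $U$, so it is finite on $D$.

We need two standard facts about monotone maps on an open convex set $D$ (see [9, Chapter 12] or [10]). A monotone map from a dense subset of $D$ to $R^n$ has a monotone extension to $D$. Every monotone map $\rho:D\to R^n$ is locally bounded and continuous almost everywhere.

For a monotone $\rho:D\to R^n$ and $a,b,c\in D$, put
$$I(a,b)=\int_0^1\langle\rho(a+t(b-a)),b-a\rangle\,dt,\qquad \Gamma(a,b,c)=I(a,b)+I(b,c)+I(c,a).$$
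The integrand is nondecreasing in $t$, so $I$ is well defined, and
$$I(a,b)=-I(b,a),\qquad I(a,b)\ge\langle\rho(a),b-a\rangle. \tag{2}$$

**Lemma 2.4.** *The functions $I$ and $\Gamma$ are continuous.*

*Proof.* Let $(a_k,b_k)\to(a,b)$ in $D\times D$ and let $\theta$ be the integrand of $I(a,b)$. Let $t\in(0,1)$ be a point of continuity of $\theta$, and let $p$ be a cluster point of the bounded sequence $\rho(a_k+t(b_k-a_k))$. Passing to the limit in the monotonicity inequality gives
$$(s-t)\big(\theta(s)-\langle p,b-a\rangle\big)\ge0\qquad\text{for all }s\in[0,1].$$
Hence $\langle p,b-a\rangle=\theta(t)$. Thus the integrands of $I(a_k,b_k)$ converge to $\theta$ outside a countable set. They are uniformly bounded, so the integrals converge. □

## 3. NECESSARY CONDITIONS

An admissible set need not be convex, but it cannot be far from convex.

**Theorem 3.1.** *If an open set $U\subseteq R^n$ is admissible, then $U$ is connected and $\mathrm{cl}\,U$ is convex.*

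*Proof.* A convex function on $D$ takes the same value at all its local minima. So in each case it suffices to find a continuous $f$ on $U$ that has a monotone selection, equals $0$ near one point and equals $1$ near another. If $U$ is disconnected, take the indicator function of a component and $\rho=0$.

Suppose that $\mathrm{cl}\,U$ is not convex. Then some segment $[x,y]$ with $x,y\in U$ contains a point outside $\mathrm{cl}\,U$. Choose orthonormal coordinates $z=(z_1,z')\in R\times R^{n-1}$ centered at this point, with $x=(-a,0)$, $y=(b,0)$ and $a,b>0$. For small $\delta>0$, the cylinder
$$Z=\{z:\ |z_1|\le\delta,\ \|z'\|\le3\delta\}$$
does not meet $U$. In particular $a,b>\delta$.

Take a smooth function $s$ on $R$ with $s=0$ on $(-\infty,-\delta]$ and $s=1$ on $[\delta,\infty)$. Take a smooth function $\beta$ on $R^{n-1}$ with $\beta=1$ for $\|z'\|\le2\delta$ and $\beta=0$ for $\|z'\|\ge3\delta$. Put
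$$q(z)=\frac{z_1^2}{(a+b)^2}+\frac{\|z'\|^2}{\delta^2},\qquad G=\big(\max\{q-1,0\}\big)^3,\qquad W(z)=s(z_1)\,(0,\nabla\beta(z')).$$
The function $G$ is convex and of class $C^2$. Where $\|z'\|\ge2\delta$ we have $q\ge4$, so the Hessian of $G$ is at least $27\nabla^2q$, a constant positive definite matrix. The Jacobian of $W$ is bounded and vanishes where $\|z'\|<2\delta$. Hence, for large $M$, the Jacobian of
$$\rho=M\nabla G+W$$
has a positive semidefinite symmetric part everywhere. So $\rho$ is monotone on $R^n$.

Let $f(z)=MG(z)+s(z_1)\beta(z')$. Since $s'(z_1)\beta(z')=0$ outside $Z$, we have $\nabla f=\rho$ on $U$. Thus $f$ is convex on every ball in $U$, and $\rho$ is a monotone selection of $\partial_Lf$ on $U$. Finally, $q<1$ near $x$ and near $y$, so $f=0$ near $x$ and $f=1$ near $y$. □

When $U$ is dense in $D$, our counterexamples will come from the next lemma.

**Lemma 3.2.** *Let $U$ be dense in $D$. Suppose that a Lipschitz map $V:R^n\to R^n$ is the gradient of a function $u$ on $U$ but is not a gradient on $D$. Then $U$ is not admissible.*

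*Proof.* Let $L$ be a Lipschitz constant of $V$. The map $\rho(x)=V(x)+Lx$ is monotone on $R^n$. On $U$ it is the gradient of $f=u+\frac L2\|\cdot\|^2$, so it is a monotone selection of $\partial_Lf$.

Suppose that $f$ has a convex extension $G$ to $D$. Let $x\in D$ and $p\in\partial G(x)$. Then $\langle\rho(y)-p,y-x\rangle\ge0$ for $y\in U$, and by continuity for all $y\in D$. Taking $y=x+tv$ and letting $t\downarrow0$, we get $\langle\rho(x)-p,v\rangle\ge0$ for all $v$. So $p=\rho(x)$. Therefore $V=\nabla(G-\frac L2\|\cdot\|^2)$ on $D$, a contradiction. □

## 4. SUFFICIENT CONDITIONS

By a plane we mean a two-dimensional affine subspace. Let $\Omega$ be a nonempty open convex subset of a plane, and let $F$ be closed in $\Omega$. We regard $\hat F=F\cup\{\infty\}$ as a compact subset of the one-point compactification of $\Omega$.

We call $F$ *thin in $\Omega$* if there is a set $N\subseteq F$ of zero area such that every connected component of $\hat F$ contains at most one point of $\hat F\setminus N$.

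The components are those of $\hat F$, taken before $N$ is removed. Since $\infty\notin N$, all other points of the component of $\infty$ must belong to $N$. Sets of zero area are thin, and so are compact totally disconnected sets of any area. An arc of positive area is not thin.

**Theorem 4.1.** *Let $U\subseteq R^n$ be a connected open set with convex closure. Suppose that every triple of points of $D$ is a limit of triples each of which lies in a plane $P$ such that $E\cap P$ is thin in $D\cap P$. Then $U$ is admissible.*

The proof rests on three lemmas about the plane. Let $\mathcal A$ be the family of compact, relatively open subsets of $F$. It is closed under finite unions, intersections and differences. It is countable, because each member is a finite union of sets from a countable base of $F$.

The subsets of $\hat F$ that are both open and closed are the members of $\mathcal A$ and their complements. In a compact Hausdorff space, components and quasi-components coincide. Hence *two points of $\hat F$ lie in the same component if and only if they belong to the same members of $\mathcal A$.*

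**Lemma 4.2.** *Let $F$ be thin in $\Omega$ and let $\omega\in L^1_{\rm loc}(\Omega)$. If $\int_A\omega=0$ for all $A\in\mathcal A$, then $\omega=0$ almost everywhere on $F$.*

*Proof.* Let $N$ be as in the definition of thinness. A point of $F\setminus N$ is not in the component of $\infty$, so it belongs to a member of $\mathcal A$. Since $\mathcal A$ is countable, it suffices to show that $\omega=0$ almost everywhere on a given $A_0\in\mathcal A$.

Consider the continuous map
$$\pi:A_0\to\{0,1\}^{\mathcal A},\qquad \pi(x)=(1_A(x))_{A\in\mathcal A}.$$
The preimage of each cylinder set belongs to $\mathcal A$. So the image under $\pi$ of the finite signed measure $\omega\,dx$ on $A_0$ vanishes on cylinders, and is therefore zero.

Let $K\subseteq A_0\setminus N$ be compact. Points with the same image under $\pi$ lie in the same component, so thinness gives $K\subseteq\pi^{-1}(\pi(K))\subseteq K\cup N$. Since $\pi(K)$ is compact, it follows that $\int_K\omega=0$. Inner regularity of Lebesgue measure now gives the assertion. □

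In the plane we write $\mathrm{curl}\,V=\partial_1V_2-\partial_2V_1$ and $\nabla^\perp\chi=(-\partial_2\chi,\partial_1\chi)$. If $V$ and its distributional curl are locally integrable, then for every test function $\chi$,
$$\int\chi\,\mathrm{curl}\,V=-\int\langle V,\nabla^\perp\chi\rangle. \tag{3}$$

The next lemma uses the area formula for monotone maps, in the spirit of Alberti and Ambrosio [10].

**Lemma 4.3.** *The distributional curl of a monotone map $\rho:\Omega\to R^2$ belongs to $L^2_{\rm loc}(\Omega)$.*

*Proof.* Let $B$ be an open disc with closure in $\Omega$, and let $\rho_\varepsilon=\rho*\eta_\varepsilon$, where $\eta_\varepsilon\ge0$ is a standard mollifier. For small $\varepsilon$, the maps $\rho_\varepsilon$ are smooth, monotone and uniformly bounded on $B$. So $\Phi(x)=x+\rho_\varepsilon(x)$ is injective on $B$, and $\Phi(B)$ lies in a disc whose radius $r$ does not depend on $\varepsilon$.

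The symmetric part $S$ of the Jacobian $\nabla\Phi$ is positive definite, and
$$\det\nabla\Phi=\det S+\tfrac14(\mathrm{curl}\,\rho_\varepsilon)^2 .$$
By a change of variables,
$$\int_B(\mathrm{curl}\,\rho_\varepsilon)^2\le4\int_B\det\nabla\Phi=4|\Phi(B)|\le4\pi r^2 .$$
Letting $\varepsilon\to0$ and using weak compactness in $L^2(B)$ proves the lemma. □

**Lemma 4.4.** *Let $F$ be thin in $\Omega$ and let $\rho:\Omega\to R^2$ be monotone. Suppose that on $\Omega\setminus F$ the map $\rho$ is a selection of $\partial_Lf$ for an upper semicontinuous function $f$. Then $\Gamma(a,b,c)=0$ for all $a,b,c\in\Omega$.*

*Proof.* By Lemma 4.3, $\omega=\mathrm{curl}\,\rho$ is a locally integrable function. By Lemma 2.2, $\rho$ is the distributional gradient of $f$ on the open set $\Omega\setminus F$. So $\omega=0$ almost everywhere there.

Let $A\in\mathcal A$. Since $A$ is compact and $F\setminus A$ is closed in $\Omega$, there is $\chi\in C_c^\infty(\Omega)$ that equals $1$ near $A$ and whose support misses $F\setminus A$. Then $\nabla^\perp\chi$ is divergence free and has compact support in $\Omega\setminus F$. By (3),
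$$\int_A\omega=\int\chi\,\omega=-\int_{\Omega\setminus F}\langle\nabla f,\nabla^\perp\chi\rangle=0 .$$
Lemma 4.2 now shows that $\omega=0$ almost everywhere in $\Omega$.

For small $\varepsilon$, the smooth field $\rho*\eta_\varepsilon$ is therefore curl free near the closed triangle with vertices $a,b,c$. Its circulation around the triangle is zero. By Fubini's theorem this means that
$$\int\eta_\varepsilon(z)\,\Gamma(a-z,b-z,c-z)\,dz=0 .$$
Let $\varepsilon\to0$ and apply Lemma 2.4. □

*Proof of Theorem 4.1.* Let $f:U\to R$ be upper semicontinuous and let $\rho$ be a monotone selection of $\partial_Lf$. Since $U$ is dense in $D$, we can extend $\rho$ to a monotone map on $D$.

Let $P$ be a plane such that $E\cap P$ is thin in $D\cap P$. For $x\in D\cap P$, let $\rho_P(x)$ be the orthogonal projection of $\rho(x)$ onto the linear subspace parallel to $P$. The map $\rho_P$ is monotone, and on $U\cap P$ it is a selection of the local subdifferential of $f|_{U\cap P}$. It has the same integrals as $\rho$ along segments of $D\cap P$. By Lemma 4.4, $\Gamma$ vanishes on all triples in $D\cap P$.

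Such triples are dense in $D^3$, so $\Gamma\equiv0$ by Lemma 2.4. Fix $x_0\in D$ and put $g(x)=I(x_0,x)$. By (2), for all $a,b\in D$,
$$g(b)-g(a)=I(a,b)\ge\langle\rho(a),b-a\rangle .$$
Hence $g$ is convex on $D$. Comparing this identity with (1), we see that $f-g$ is constant on each ball in $U$. As $U$ is connected, $f-g$ is constant on $U$. So $f$ is convex on $U$. □

**Corollary 4.5.** *An open set $U\subseteq R^n$ whose boundary has measure zero is admissible if and only if it is connected and its closure is convex.*

*Proof.* Necessity is Theorem 3.1. If $\mathrm{cl}\,U$ is convex, then $E$ lies in the boundary of $U$, so $|E|=0$. By Fubini's theorem, almost every translate of a given plane meets $E$ in a set of zero area. Theorem 4.1 applies. □

Theorem 4.1 also covers boundaries of positive measure. For instance, the complement of a compact totally disconnected set in $R^n$ is connected and dense, and all plane sections of such a set are thin. The complement is therefore admissible. Without monotonicity, the corresponding extension statement is false already for a planar set of finite length [6, Theorem 1.2].

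The next result should be compared with [6, Theorem 1.4]. It shows in particular that the assumption on the boundary in Corollary 4.5 cannot be dropped for any $n\ge2$.

**Corollary 4.6.** *Let $A_1,\dots,A_n$ be nonempty compact subsets of $R$. The set $U=R^n\setminus(A_1\times\dots\times A_n)$ is admissible if and only if the product has measure zero or at least two factors are nowhere dense.*

*Proof.* Here $D=R^n$ and $E=A_1\times\dots\times A_n$. Each point of $U$ lies on a hyperplane contained in $U$, and this hyperplane meets the exterior of a large ball. So $U$ is connected.

If $|E|=0$, Corollary 4.5 applies. Suppose that two factors, say $A_1$ and $A_2$, are nowhere dense. Then $U$ is dense. If a plane $P$ projects bijectively onto the $(x_1,x_2)$-plane, then $E\cap P$ is homeomorphic to a compact subset of $A_1\times A_2$. So it is totally disconnected, and hence thin. Triples lying in such planes are dense, and Theorem 4.1 applies.

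In the remaining case we may assume that $|A_1|>0$ and that $A'=A_2\times\dots\times A_n$ has interior points. By Theorem 3.1 we may also assume that $U$ is dense. Put $h(t)=|A_1\cap(-\infty,t]|$ and take a nonzero smooth function $\psi$ on $R^{n-1}$ supported in $A'$. The map
$$V(x_1,x')=h(x_1)\,(0,\nabla\psi(x'))$$
is Lipschitz. Near each point of $U$, either $h(x_1)$ is constant or $\psi(x')$ vanishes. So $V$ is the gradient of $h(x_1)\psi(x')$ on $U$.

If $V$ were the gradient of a function on $R^n$, that function would not depend on $x_1$, and neither would $V$. This is false, because $h$ is not constant. By Lemma 3.2, $U$ is not admissible. □

## 5. THE PLANAR CASE

For $n=2$ the hypotheses of Theorem 4.1 are also necessary.

**Theorem 5.1.** *For a nonempty open set $U\subseteq R^2$ and a closed pointed convex cone $C\ne\{0\}$ in $R^m$, the following are equivalent.*

i) *An upper semicontinuous function $f:U\to R^m$ is convex on $U$ if and only if $\partial_Lf$ has a monotone selection.*

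ii) *$U$ is connected, $\mathrm{cl}\,U$ is convex, and $\mathrm{co}\,U\setminus U$ is thin in $\mathrm{co}\,U$.*

When $E$ is not thin, we must find a Lipschitz field whose curl is nonzero and carried by $E$, but whose circulation vanishes on every loop in $U$. Nguyen Xuan Uy [11] proved that a compact set of positive area is not removable for Lipschitz analytic functions. We borrow the method of combining duality with a weak type inequality from his work and from Khrushchev's simplification [12]. The additional difficulty here is that there may be infinitely many independent loops, and thinness decides whether their constraints leave room for a solution.

We keep the notation $\mathcal A$, now with $\Omega=D$ and $F=E$. Let $\mathcal L$ be the linear span of the functions $1_A$, $A\in\mathcal A$. It consists of the locally constant functions on $E$ with compact support.

**Lemma 5.2.** *If $E$ is not thin in $D$, there are a compact set $K\subseteq E$ and a function $\psi\in\{1,x_1,x_2\}$ such that $\psi$ is not a limit in measure on $K$ of functions from $\mathcal L$.*

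*Proof.* Suppose the contrary, and write $E$ as an increasing union of compact sets $K_j$. For each $j$ and each of the three functions, choose a sequence in $\mathcal L$ converging to that function almost everywhere on $K_j$. Let $N$ be the union of the exceptional sets. Then $|N|=0$.

Each function in $\mathcal L$, extended by $0$ at $\infty$, is constant on the components of $\hat E$. If $x\in E\setminus N$ were in the component of $\infty$, the sequence approximating $1$ on a set $K_j\ni x$ would vanish at $x$, which is impossible. If $x,y\in E\setminus N$ lie in the same component, choose $K_j$ containing both. The sequences approximating the two coordinates on $K_j$ then give $x=y$. So $E$ is thin, a contradiction. □

**Lemma 5.3.** *Let $p,q,r,w\in C_c^\infty(R^2)$, and suppose that both rows of*
$$M=\begin{pmatrix}p&q-w\\ q+w&r\end{pmatrix} \tag{4}$$
*are divergence free. Then, with an absolute constant $\kappa$,*
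$$|\{|w|>t\}|\le\frac{\kappa}{t}\big(\|q\|_{L^1}+\|p-r\|_{L^1}\big)\qquad\text{for all }t>0 .$$

*Proof.* The hypothesis says that $\partial_2w=\partial_1p+\partial_2q$ and $\partial_1w=-\partial_1q-\partial_2r$. Hence
$$\Delta w=(\partial_2^2-\partial_1^2)q+\partial_1\partial_2(p-r).$$
Taking Fourier transforms gives $w=T_1q+T_2(p-r)$, where $T_1$ and $T_2$ have the multipliers $(k_2^2-k_1^2)/\|k\|^2$ and $k_1k_2/\|k\|^2$. By the Calderón–Zygmund theorem [13, Chapters II and III], a multiplier that is homogeneous of degree zero and smooth away from the origin defines an operator $T$ with $|\{|Tv|>t\}|\le\kappa_T\|v\|_{L^1}/t$. The assertion follows. □

**Lemma 5.4.** *Let $K$ and $\psi$ be as in Lemma 5.2. There is a Lipschitz map $V:R^2\to R^2$ such that*

a) *$\mathrm{curl}\,V=\mathrm{div}\,V=0$ almost everywhere outside $K$;*

b) *$\int_K\ell\,\mathrm{curl}\,V=0$ for every $\ell\in\mathcal L$;*

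c) *$\int_K\psi\,\mathrm{curl}\,V\ne0$.*

*Proof.* Let $X$ be the Banach space of integrable $2\times2$ matrix fields on $R^2$, and put
$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Let $Y\subseteq X$ be the linear subspace of all fields
$$M+\alpha\,\mathrm{Id}+(\beta+\ell\,1_K)J ,$$
where $M$ is as in Lemma 5.3, $\ell\in\mathcal L$, and $\alpha,\beta\in L^1(R^2)$ vanish on $K$.

We claim that $\psi1_KJ$ is not in the closure of $Y$. Suppose that
$$M_j+\alpha_j\,\mathrm{Id}+(\beta_j+\ell_j1_K)J\to\psi1_KJ\quad\text{in }X,$$
and write $M_j$ in the form (4). Comparing entries, we obtain
$$q_j\to0\ \text{ and }\ p_j-r_j\to0\ \text{ in }L^1(R^2),\qquad w_j+\ell_j\to\psi\ \text{ in }L^1(K).$$
By Lemma 5.3, $w_j\to0$ in measure. So $\ell_j\to\psi$ in measure on $K$, contrary to the choice of $K$ and $\psi$.

By the Hahn–Banach theorem, there is a bounded measurable matrix field $H$ that annihilates $Y$ but not $\psi1_KJ$, for the pairing $\int\sum_{i,k}H_{ik}M_{ik}$. Each row of $H$ is orthogonal to $\nabla^\perp\chi$ for all $\chi\in C_c^\infty(R^2)$. So each row is a bounded curl-free field on $R^2$, that is, the gradient of a Lipschitz function.

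Thus $H$ is the Jacobian of a Lipschitz map $V$. Its pointwise pairings with $\mathrm{Id}$ and $J$ are $\mathrm{div}\,V$ and $\mathrm{curl}\,V$. The terms with $\alpha$ and $\beta$ give a), and the terms with $\ell$ give b). Since $H$ does not annihilate $\psi1_KJ$, c) holds. □

*Proof of Theorem 5.1.* Statement i) says that $U$ is admissible. By Theorem 4.1, ii) implies i).

Conversely, let $U$ be admissible. By Theorem 3.1 it is connected and dense in $D$. Suppose that $E$ is not thin, and take $V$ from Lemma 5.4. By c), $V$ is not a gradient on $D$. We show that it is a gradient on $U$.

Let $\zeta$ be a smooth divergence-free field with compact support in $U$. Then $\zeta=\nabla^\perp\chi$ for a smooth function $\chi$ on $R^2$. The convex hull of the support of $\zeta$ is a compact subset of $D$ with connected complement in $R^2$. After subtracting a constant, we may therefore assume that $\chi$ vanishes outside this hull. Moreover, $\chi$ is constant near each point of $E$. Hence $\chi|_E\in\mathcal L$, and (3), a) and b) give
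$$\int\langle V,\zeta\rangle=-\int_K\chi\,\mathrm{curl}\,V=0. \tag{5}$$

Now let $\gamma:[0,1]\to U$ be a closed polygon. For small $\varepsilon$, the field
$$\zeta(x)=\int_0^1\eta_\varepsilon(x-\gamma(t))\,\gamma'(t)\,dt$$
is smooth, divergence free and compactly supported in $U$. Inserting it in (5) and letting $\varepsilon\to0$, we find that the circulation of $V$ along $\gamma$ is zero. Hence $V=\nabla u$ on $U$ for some function $u$. By Lemma 3.2, $U$ is not admissible, a contradiction. □

*Remark 5.5.* By a), the function $u$ above is harmonic on $U$. So when $U$ is connected and dense in $D$ but $E$ is not thin, the counterexample $u+\frac L2\|\cdot\|^2$ is real analytic and has a globally Lipschitz gradient. Thinness therefore remains necessary even for such functions.

For simply connected sets the criterion takes a particularly simple form.

**Corollary 5.6.** *A simply connected domain $U\subseteq R^2$ is admissible if and only if $|\mathrm{co}\,U\setminus U|=0$.*

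*Proof.* The complement of $U$ in the Riemann sphere is connected, and $\hat E$ is its image under the continuous map that collapses the complement of $D$ to $\infty$. So $\hat E$ is connected, and $E$ is thin if and only if $|E|=0$. In that case $U$ is dense in $D$. The assertion follows from Theorem 5.1. □
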